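\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inpr}[2]{\langle#1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ow}{\overline{w}}
\newcommand{\oeps}{\overline{\epsilon}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short convergence proof for inexact proximal $\epsilon$-subgradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main convergence theorem of D\'iaz Mill\'an and Pent\'on Machado for two inexact proximal $\epsilon$-subgradient methods in Hilbert space, under its original hypotheses. The theorem says that, with diminishing stepsizes, the function values tend to the optimal value and the iterates converge weakly to a solution. One identity handles both the absolute and the relative error criterion. The convergence of the function values, previously drawn from a lemma on oscillating sequences, follows by comparing each iterate with the next nearly optimal one. The same identity yields their constant stepsize theorem and the $\mathcal{O}(1/k^2)$ rate of their accelerated method.
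\end{abstract}

\medskip
\noindent{\small{\bf AMS Classification (2010):} 65K05, 90C25, 90C30.}

\section{Introduction}

Let $\HH$ be a real Hilbert space, let $f,g:\HH\to\left]-\infty,\infty\right]$ be proper closed convex functions, and let $C\subseteq\HH$ be non-empty, closed and convex. We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in C}\ F(x):=f(x)+g(x).
\end{equation}

The \emph{proximal subgradient} method for \eqref{eq:problem} takes an explicit step on $f$ and then an implicit step on $g$. It descends from the splitting schemes of \cite{LM,Passty}, and for $g\equiv0$ it is the projected subgradient method studied in \cite{AIS,CL}. Bello Cruz \cite{BC} analyzed the exact iteration in Hilbert space. D\'iaz Mill\'an and Pent\'on Machado \cite{DP} then introduced two \emph{inexact proximal $\epsilon$-subgradient} methods (P$\epsilon$-SMs). These use $\epsilon$-subgradients of $f$, and they accept either an absolute error \cite{Rock} or a relative error \cite{SS99} in the implicit step. We take their diminishing stepsize theorem \cite[Theorem 2]{DP} as the main result of that paper. It is restated in full as Theorem \ref{theo:main} below.

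The proof in \cite{DP} derives a one-step estimate separately for each method (Lemmas 1 and 3 there), and bounds $\liminf F(x^k)$ by contradiction. The delicate step is the passage from
\[
\sum_k\alpha_kb_k<\infty\qquad\text{to}\qquad b_k\to0,
\]
where $\alpha_k$ is the stepsize and $b_k$ is the optimality gap at $x^k$. For this step, \cite{DP} cites a result on real sequences due to Alber, Iusem and Solodov \cite[Proposition 2]{AIS}. The corresponding argument for the exact method is written out in \cite[Theorem 2.6]{BC}. One assumes that $b_k\not\to0$, constructs infinitely many alternating crossings of two levels, and shows that the crossings make the series diverge. This requires the increments of $b_k$ to be bounded by a multiple of $\alpha_k$, a condition that is not checked in \cite{DP}. The $\epsilon$-subgradient inequality gives only $b_k-b_{k+1}\le\mathcal{O}(\alpha_k)+\epsilon_k$, and the theorem does not assume $\epsilon_k=\mathcal{O}(\alpha_k)$.

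The other routes we know need additional hypotheses. In finite dimension it suffices to find one optimal accumulation point (see, e.g., \cite[Theorem 7]{AFP}), but that argument uses strong convergence of a subsequence. The last-iterate bound of \cite[Theorem 2.3]{LRVZ} requires non-increasing stepsizes.

Our proof makes two simplifications. First, the one-step estimates of both methods come from a single identity. Second, the lemma on sequences and its crossing construction are not needed. We look at just two iterates: $x^n$, and the first $x^m$ with $m\ge n$ and $b_m\le\delta$. The tail of the series bounds their distance, and one $\epsilon$-subgradient inequality finishes the argument. Thus the error $\epsilon_n$ is paid once, instead of at every step. The outcome is the explicit estimate
\[
b_n\le\epsilon_n+4c\Big(\sum_{k\ge n}\alpha_kb_k\Big)^{1/2},
\]
where $c$ bounds the subgradients used by the method.

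Both devices have antecedents. The identity gives an inexact form of the gradient mapping inequality \cite{BT,Nest}, with the error measured as by Solodov and Svaiter \cite{SS99}. The use of a subgradient of $g$ at $x^k$ follows \cite[Lemma 2.1]{BC} and \cite{DP}. Stopping at a first index is familiar from trust-region theory \cite[Chapter 4]{NW}. The displayed estimate is a discrete analogue of the direct form of Barb\u{a}lat's lemma given by Farkas and Wegner \cite{FW}; see also \cite{NP} for a quantitative study of related lemmas on sequences.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:alg} recalls the two P$\epsilon$-SMs and proves the one-step estimate, and Section \ref{sec:conv} proves the convergence theorems. Section \ref{sec:acel}, which is not needed for the main theorem, derives the accelerated rate of \cite{DP} from the same identity. Section \ref{sec:con} concludes.

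\section{Preliminaries}\label{sec:prelim}

We write $s^\star\in\left[-\infty,\infty\right[$ for the optimal value of \eqref{eq:problem} and $S^\star$ for its solution set. The projection onto $C$, which is non-expansive, is denoted by $P_C$. Being closed and convex, $C$ is weakly closed and $F$ is weakly lower semicontinuous.

\begin{definition}
For $\epsilon\ge0$, the $\epsilon$-subdifferential of $f$ at $x$ is
\[
\partial_\epsilon f(x):=\{u\in\HH\,:\,f(x)+\inpr{u}{z-x}\le f(z)+\epsilon\ \text{ for all }z\in\HH\},
\]
and $\partial f:=\partial_0f$.
\end{definition}

Since $f$ is proper, $f(x)$ is finite whenever $\partial_\epsilon f(x)\ne\emptyset$.

\begin{definition}
A sequence $(x^k)_{k\in\N}$ is quasi-Fej\'er convergent to a non-empty set $S$ if each $z\in S$ admits a summable sequence $\rho_k\ge0$ with $\norm{x^{k+1}-z}^2\le\norm{x^k-z}^2+\rho_k$ for all $k$.
\end{definition}

The following fact is classical \cite{Comb,Opial}. We include its usual proof.

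\begin{proposition}\label{prop:fejer}
A sequence that is quasi-Fej\'er convergent to $S$ is bounded. If all its weak accumulation points lie in $S$, then it converges weakly to a point of $S$.
\end{proposition}

\begin{proof}
For $z\in S$, the sequence $\norm{x^k-z}^2+\sum_{j\ge k}\rho_j$ is non-increasing. Hence $\norm{x^k-z}^2$ converges and $(x^k)_{k\in\N}$ is bounded. If $z,z'\in S$ are weak accumulation points, subtracting the two squared distances shows that $\inpr{x^k}{z-z'}$ converges. Its limit equals both $\inpr{z}{z-z'}$ and $\inpr{z'}{z-z'}$, so $z=z'$. A bounded sequence with only one weak accumulation point converges weakly to it.
\end{proof}

\section{Inexact P$\epsilon$-SMs with absolute and relative error}\label{sec:alg}

The standing assumptions of \cite{DP} are
\begin{enumerate}
\item[(A.1)] $\dom g\subseteq\dom f$,
\item[(A.2)] $C\subseteq\operatorname{int}(\dom g)$.
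\end{enumerate}
In particular, $F$ is finite on $C$. The two methods differ only in the test applied to the proximal step, so we state them together.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithms 1 and 2} \cite{DP}{\bf.} The data are $x^0\in C$, stepsizes $\alpha_k>0$ and tolerances $\epsilon_k\ge0$. Algorithm 1 also uses numbers $r_k\ge0$ with $\sum_kr_k^2<\infty$, and Algorithm 2 uses $\sigma\in\left[0,1\right[$. For $k=0,1,\dots$
\begin{enumerate}
\item Choose $u^k\in\partial_{\epsilon_k}f(x^k)$ and let $y^k=x^k-\alpha_ku^k$.
\item Find $\ox^k\in\HH$, $\oeps_k\ge0$ and $\ow^k\in\partial_{\oeps_k}g(\ox^k)$ whose error
\[
E_k:=\norm{\alpha_k\ow^k+\ox^k-y^k}^2+2\alpha_k\oeps_k
\]
satisfies
\[
\oeps_k=0,\ \ E_k\le r_k^2\quad\text{(Algorithm 1)},\qquad
E_k\le\sigma^2\norm{\ox^k-y^k}^2\quad\text{(Algorithm 2)}.
\]
\item Let $x^{k+1}=P_C\big(x^k-\alpha_k(u^k+\ow^k)\big)$.
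\end{enumerate}}}
\medskip

We put $\sigma=0$ for Algorithm 1 and $r_k=0$ for Algorithm 2. In Algorithm 2, the triangle inequality gives $\norm{\ox^k-y^k}\le\sigma\norm{\ox^k-y^k}+\alpha_k\norm{\ow^k}$. Hence both methods satisfy
\begin{equation}\label{eq:error}
E_k\le r_k^2+\frac{\sigma^2}{(1-\sigma)^2}\,\alpha_k^2\norm{\ow^k}^2 .
\end{equation}

The next lemma is the sum of two $\epsilon$-subgradient inequalities, arranged so that the error appears.

\begin{lemma}\label{lem:id}
Let $\alpha>0$, $u\in\partial_\epsilon f(x)$ and $\ow\in\partial_{\oeps}g(\ox)$. Put $v=u+\ow$, $h=\ox-x$ and $E=\norm{\alpha v+h}^2+2\alpha\oeps$. Then, for all $z\in\HH$,
\begin{equation}\label{eq:id}
\Big[f(x)+\inpr{u}{h}+g(\ox)+\frac{\norm{h}^2}{2\alpha}\Big]
+\inpr{v}{z-x}+\frac{\alpha}{2}\norm{v}^2-\frac{E}{2\alpha}\le F(z)+\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
Since $E/(2\alpha)=\frac\alpha2\norm{v}^2+\inpr{v}{h}+\norm{h}^2/(2\alpha)+\oeps$, the left-hand side equals
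\[
\big(f(x)+\inpr{u}{z-x}\big)+\big(g(\ox)+\inpr{\ow}{z-\ox}-\oeps\big).
\]
The first term is at most $f(z)+\epsilon$, and the second is at most $g(z)$.
\end{proof}

\begin{lemma}\label{lem:step}
For either algorithm, and for all $k\in\N$, $z\in C$ and $w^k\in\partial g(x^k)$,
\[
\norm{x^{k+1}-z}^2-\norm{x^k-z}^2\le2\alpha_k\big(F(z)-F(x^k)+\epsilon_k\big)+\alpha_k^2\norm{u^k+w^k}^2+E_k .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:id} to the data of iteration $k$, for which $E=E_k$. Since $g(\ox^k)\ge g(x^k)+\inpr{w^k}{h}$, the bracket in \eqref{eq:id} is at least
\[
F(x^k)+\inpr{u^k+w^k}{h}+\frac{\norm{h}^2}{2\alpha_k}\ \ge\ F(x^k)-\frac{\alpha_k}{2}\norm{u^k+w^k}^2 .
\]
Since $P_C$ is non-expansive and fixes $z$,
\[
\norm{x^{k+1}-z}^2-\norm{x^k-z}^2\le2\alpha_k\inpr{v}{z-x^k}+\alpha_k^2\norm{v}^2 .
\]
Multiply \eqref{eq:id} by $2\alpha_k$ and insert these two bounds.
\end{proof}

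\section{Convergence analysis}\label{sec:conv}

In this section $(x^k)_{k\in\N}$ is generated by either algorithm. As in \cite{DP}, we assume:
\begin{enumerate}
\item[(A.3)] there are $c>0$ and $w^k\in\partial g(x^k)$ such that $\norm{u^k},\norm{w^k},\norm{\ow^k}\le c$ for all $k$.
\end{enumerate}
Put
\[
C_\sigma:=4+\frac{\sigma^2}{(1-\sigma)^2},\qquad \eta_k:=\epsilon_k+\frac{C_\sigma c^2}{2}\,\alpha_k .
\]
By Lemma \ref{lem:step}, \eqref{eq:error} and A.3, every $z\in C$ satisfies
\begin{equation}\label{eq:fejer}
\norm{x^{k+1}-z}^2\le\norm{x^k-z}^2-2\alpha_k\big(F(x^k)-F(z)-\eta_k\big)+r_k^2 .
\end{equation}
Summing over $k$ gives
\begin{equation}\label{eq:sum}
2\sum_{k=0}^n\alpha_k\big(F(x^k)-F(z)-\eta_k\big)\le\norm{x^0-z}^2+\sum_{k=0}^nr_k^2 .
\end{equation}
The right-hand side is bounded in $n$. So, if $\sum_k\alpha_k=\infty$, then $\liminf_k(F(x^k)-F(z)-\eta_k)\le0$. Taking the infimum over $z\in C$, we obtain
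\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}\big(F(x^k)-\eta_k\big)\le s^\star\qquad\text{whenever }\sum_k\alpha_k=\infty .
\end{equation}
This includes the case $s^\star=-\infty$.

\subsection{Constant stepsize}

The three assertions of \cite[Theorem 1]{DP} are contained in the following statement. Recall that $C_\sigma=4$ for Algorithm 1.

\begin{theorem}\label{theo:const}
If $\alpha_k\equiv\alpha$ and $\epsilon_k\to\epsilon\in\left[0,\infty\right[$, then
$\liminf_{k}F(x^k)\le s^\star+\epsilon+\alpha C_\sigma c^2/2$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:liminf}, noting that $\eta_k\to\epsilon+\alpha C_\sigma c^2/2$.
\end{proof}

The rate for the best function value can also be read from \eqref{eq:sum}. If $\alpha_k\equiv\alpha$, $\epsilon_k\equiv\epsilon$ and $z\in S^\star$, then
\[
\min_{k\le n}F(x^k)-s^\star\le\epsilon+\frac{\alpha C_\sigma c^2}{2}+\frac{\norm{x^0-z}^2+\sum_kr_k^2}{2\alpha(n+1)},
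\]
which is $\epsilon+\mathcal{O}(1/\sqrt n)$ for the choice $\alpha=1/\sqrt{n+1}$.

\subsection{Diminishing stepsize}

We now prove the main theorem, \cite[Theorem 2]{DP}.

\begin{theorem}\label{theo:main}
Let $(x^k)_{k\in\N}$ be generated by Algorithm $1$ or $2$, under \emph{A.1--A.3}. Suppose that $\alpha_k\to0$, $\sum_k\alpha_k=\infty$ and $\epsilon_k\to\epsilon\in\left[0,\infty\right[$. Then
\begin{itemize}
\item[(i)] $\liminf_kF(x^k)\le s^\star+\epsilon$.
\end{itemize}
If moreover $S^\star\ne\emptyset$, $\sum_k\alpha_k^2<\infty$ and $\sum_k\alpha_k\epsilon_k<\infty$, then
\begin{itemize}
\item[(ii)] $(x^k)_{k\in\N}$ is quasi-Fej\'er convergent to $S^\star$;
\item[(iii)] $(x^k)_{k\in\N}$ is bounded;
\item[(iv)] $\epsilon=0$, $F(x^k)\to s^\star$, and $(x^k)_{k\in\N}$ converges weakly to a point of $S^\star$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply \eqref{eq:liminf}, noting that $\eta_k\to\epsilon$.

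\smallskip
(ii) and (iii). The numbers $\rho_k:=2\alpha_k\eta_k+r_k^2$ are now summable. Thus \eqref{eq:fejer} with $z\in S^\star$ gives (ii), and Proposition \ref{prop:fejer} gives (iii).

\smallskip
(iv) We have $\epsilon=0$ because $\sum_k\alpha_k\epsilon_k<\infty$ and $\sum_k\alpha_k=\infty$. Put $b_k:=F(x^k)-s^\star\ge0$. By \eqref{eq:sum} with $z\in S^\star$, the series $\sum_k\alpha_kb_k$ converges, so
\[
\tau_n:=\sum_{k\ge n}\alpha_kb_k\to0 .
\]

Fix $n$ and $\delta>0$. Let $m$ be the first index with $m\ge n$ and $b_m\le\delta$, which exists by (i). Then $b_k>\delta$ for $n\le k<m$. Also, since $x^k\in C$, step 3 and A.3 give $\norm{x^{k+1}-x^k}\le2c\alpha_k$. Therefore
\[
\norm{x^m-x^n}\le2c\sum_{n\le k<m}\alpha_k\le\frac{2c\,\tau_n}{\delta}.
\]
Adding the inequalities that define $u^n\in\partial_{\epsilon_n}f(x^n)$ and $w^n\in\partial g(x^n)$, both evaluated at $x^m$, we get
\[
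b_n\le b_m+\epsilon_n+\inpr{u^n+w^n}{x^n-x^m}\le\delta+\epsilon_n+\frac{4c^2\tau_n}{\delta}.
\]
Taking the infimum over $\delta>0$ yields
\begin{equation}\label{eq:tail}
b_n\le\epsilon_n+4c\sqrt{\tau_n}\to0 .
\end{equation}
Since $C$ is weakly closed and $F$ is weakly lower semicontinuous, every weak accumulation point of $(x^k)_{k\in\N}$ lies in $S^\star$. Proposition \ref{prop:fejer} completes the proof.
\end{proof}

\section{An inexact accelerated proximal gradient method}\label{sec:acel}

Now let $C=\HH$, and let $f:\HH\to\R$ be differentiable with $L$-Lipschitz gradient, $L>0$. Then
\begin{equation}\label{eq:descent}
f(x+h)\le f(x)+\inpr{\nabla f(x)}{h}+\frac L2\norm{h}^2\qquad\text{for all }x,h\in\HH .
\end{equation}
Assumptions A.2 and A.3 are not used here. The third method of \cite{DP}, stated there for $\HH=\R^n$, is the following. We exclude $\sigma=0$, for which the stepsize vanishes and the iteration is undefined.

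\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 3} \cite{DP}{\bf.} The data are $x^0,\ox^0\in\HH$ and $\sigma^2\in\left]0,1/2\right[$. Put $\alpha=\sigma^2/L$, $\lambda=\alpha(1-\sigma^2)$ and $t_0=0$. For $k=1,2,\dots$
\begin{enumerate}
\item Let $\beta_k>0$ solve $\beta_k^2=\lambda(t_{k-1}+\beta_k)$, and put
\[
t_k=t_{k-1}+\beta_k,\qquad \tilde x^k=(t_{k-1}\ox^{k-1}+\beta_kx^{k-1})/t_k .
\]
\item Find $\ox^k\in\HH$, $\oeps_k\ge0$ and $\ow^k\in\partial_{\oeps_k}g(\ox^k)$ such that $v^k:=\nabla f(\tilde x^k)+\ow^k$ satisfies
\[
\norm{\alpha v^k+\ox^k-\tilde x^k}^2+2\alpha\oeps_k\le\sigma^2\big(\norm{\ox^k-\tilde x^k}^2+\norm{\alpha v^k}^2\big).
\]
\item Let $x^k=x^{k-1}-\beta_kv^k$.
\end{enumerate}}}
\medskip

The analysis in \cite{DP} uses aggregated affine minorants, after Monteiro and Svaiter \cite{MS}. Barr\'e, Taylor and Bach \cite[Theorem 6]{BTB} treat a more general method with the standard potential function, whose decrease they certify by a weighted sum of seven inequalities. We use the same potential. Our only addition is that Lemma \ref{lem:id} makes the verification short.

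\begin{theorem}\label{theo:acc}
Suppose that $S^\star\ne\emptyset$, and let $d_0$ be the distance from $x^0$ to $S^\star$. Then, for all $k\ge1$,
\[
F(\ox^k)-s^\star\le\frac{2Ld_0^2}{\sigma^2(1-\sigma^2)k^2}.
\]
\end{theorem}

This implies \cite[Corollary 2]{DP}, which is stated with $\sigma^4(1-\sigma^2)$ in the denominator.

\begin{proof}
Apply Lemma \ref{lem:id} with $x=\tilde x^k$, $u=\nabla f(\tilde x^k)$, $\epsilon=0$ and the triplet from step 2. By \eqref{eq:descent} and $L=\sigma^2/\alpha$, the bracket in \eqref{eq:id} is at least $F(\ox^k)+(1-\sigma^2)\norm{h}^2/(2\alpha)$. By step 2, $E\le\sigma^2\norm{h}^2+\sigma^2\alpha^2\norm{v^k}^2$. Since $1-2\sigma^2\ge0$, it follows that
\begin{equation}\label{eq:acc}
F(z)\ge F(\ox^k)+\inpr{v^k}{z-\tilde x^k}+\frac\lambda2\norm{v^k}^2\qquad\text{for all }z\in\HH .
\end{equation}
Let $x^\star$ be the point of $S^\star$ nearest to $x^0$. Add \eqref{eq:acc} at $z=x^\star$ with weight $\beta_k$ and at $z=\ox^{k-1}$ with weight $t_{k-1}$; terms with the weight $t_0=0$ are omitted. By steps 1 and 3,
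\begin{align*}
t_{k-1}\big(F(\ox^{k-1})-s^\star\big)-t_k\big(F(\ox^k)-s^\star\big)
&\ge\beta_k\inpr{v^k}{x^\star-x^{k-1}}+\frac{\beta_k^2}{2}\norm{v^k}^2\\
&=\frac12\norm{x^k-x^\star}^2-\frac12\norm{x^{k-1}-x^\star}^2 .
\end{align*}
Summing gives $t_k(F(\ox^k)-s^\star)\le d_0^2/2$. Finally,
$\sqrt{t_k}-\sqrt{t_{k-1}}\ge\beta_k/(2\sqrt{t_k})=\sqrt\lambda/2$, so $t_k\ge\lambda k^2/4$.
\end{proof}

\section{Conclusions}\label{sec:con}

The main convergence theorem of \cite{DP} follows from one identity, one telescoping sum, a comparison of two iterates and Opial's argument. The proof treats both error criteria at once and keeps the original hypotheses. It needs no lemma on oscillating sequences, and it gives the explicit estimate \eqref{eq:tail}. The same identity covers the constant stepsize and the accelerated method. We have not revisited the other results of \cite{DP}, such as those on Polyak stepsizes.

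\begin{thebibliography}{99}
\small

\bibitem{AFP} A.~A. Aguiar, O.~P. Ferreira and L.~F. Prudente, Subgradient method with feasible inexact projections for constrained convex optimization problems, arXiv:2006.08770.

\bibitem{AIS} Ya.~I. Alber, A.~N. Iusem and M.~V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, \emph{Math. Program.} 81 (1998), 23--35.

\bibitem{BTB} M. Barr\'e, A. Taylor and F. Bach, A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives, arXiv:2106.15536.

\bibitem{BT} A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2 (2009), 183--202.

\bibitem{BC} J.~Y. Bello Cruz, On proximal subgradient splitting method for minimizing the sum of two nonsmooth convex functions, arXiv:1410.5477.

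\bibitem{Comb} P.~L. Combettes, Quasi-Fej\'erian analysis of some optimization algorithms, \emph{Stud. Comput. Math.} 8 (2001), 115--152.

\bibitem{CL} R. Correa and C. Lemar\'echal, Convergence of some algorithms for convex minimization, \emph{Math. Program.} 62 (1993), 261--275.

\bibitem{DP} R. D\'iaz Mill\'an and M. Pent\'on Machado, Inexact proximal $\epsilon$-subgradient methods for composite convex optimization problems, arXiv:1805.10120.

\bibitem{FW} B. Farkas and S.-A. Wegner, Variations on Barb\u{a}lat's lemma, arXiv:1411.1611.

\bibitem{LRVZ} J. Lin, L. Rosasco, S. Villa and D.-X. Zhou, Modified Fej\'er sequences and applications, arXiv:1510.04641.

\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.

\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, \emph{SIAM J. Optim.} 23 (2013), 1092--1125.

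\bibitem{NP} M. Neri and T. Powell, A computational study of a class of recursive inequalities, arXiv:2207.14559.

\bibitem{Nest} Yu. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{NW} J. Nocedal and S.~J. Wright, \emph{Numerical Optimization}, 2nd ed., Springer, 2006.

\bibitem{Opial} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.

\bibitem{Passty} G.~B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, \emph{J. Math. Anal. Appl.} 72 (1979), 383--390.

\bibitem{Rock} R.~T. Rockafellar, Monotone operators and the proximal point algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{SS99} M.~V. Solodov and B.~F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, \emph{Set-Valued Anal.} 7 (1999), 323--345.

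\end{thebibliography}

\end{document}
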